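# The exact detection boundary for marginal quantile effects as a function of collinearity among the active predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how small the marginal linear effects in a high-dimensional quantile regression can be while remaining detectable, when the joint law of the predictors is unknown. Suppose that $s$ of $p$ bounded predictors have effects of a given size, and that their own correlation matrix has largest eigenvalue at most $\kappa$. Nothing is assumed about the positions or signs of these effects, or about the effects and dependence of the remaining predictors. We show that the minimax detection boundary, including its constant in the sparse regime, is the Ingster–Donoho–Jin boundary for $s/\kappa$ effects among $p/\kappa$ independent predictors. A single tuning-free test attains it for all $s$ and $\kappa$, and holds its level in finite samples under arbitrary heteroscedasticity. The result requires an explicit lower bound on the sample size, which is automatic for sufficiently sparse effects and necessary for dense ones. We also obtain the exact boundary for randomly censored responses.

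**Keywords** Collinearity · Detection boundary · High dimension · Quantile correlation · Randomly censored data · Sample splitting

## 1 Introduction

Quantile regression (Koenker and Bassett 1978) describes how predictors act on different parts of a response distribution. Given a response $Y$ and predictors $\mathbf x=(X_1,\dots,X_p)^{\mathrm T}$, with $p$ possibly far larger than the sample size $n$, the first question is whether any predictor matters at the quantile level $\tau\in(0,1)$. Let $\theta_{\tau,k}$ be the slope of the working linear quantile regression of $Y$ on $X_k$ alone. Wang et al. (2018) proposed to test
$$H_0:\ \theta_{\tau,k}=0\quad\text{for all }1\le k\le p. \tag{1}$$
Zhang et al. (2018) and Tang et al. (2022) studied related sum-type and maximum-type tests. Xu and An (2024) used the largest quantile correlation, aiming at an efficient test that needs neither tuning parameters nor assumptions on the dependence among the predictors. Their power theorem requires one effect above $\{2\log(p)/n\}^{1/2}$ and weakly dependent predictors. They claim optimality only for an identity covariance matrix, and they leave power under censoring open.

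With independent coordinates, much weaker effects can be detected collectively. The exact boundary is due to Ingster (1997), and higher criticism attains it (Donoho and Jin 2004). The extensions known to us restrict the entire correlation matrix. They assume polynomial decay (Hall and Jin 2010), independence (Ingster et al. 2010), low coherence (Arias-Castro et al. 2011; Barnett et al. 2017), mixing (Zhong et al. 2013; Chen et al. 2019), or a specific strongly dependent model (Hall and Jin 2008; Kotekal and Gao 2023). Jin et al. (2026) control the size of maximum-type tests under arbitrary Gaussian correlation, and note that higher criticism is hard to analyse there. The obstacle is that dependence among irrelevant predictors can make an exceedance count fluctuate by far more than the signal moves it.

We show that this obstacle can be avoided. Our contributions are the following.

- We find the exact minimax boundary when the only restriction on dependence is a bound $\kappa$ on the largest eigenvalue of the correlation matrix of the active predictors. The alternatives are worst-case, and no regression model or Gaussian law is assumed.
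- One test attains the boundary without knowing the number, size or collinearity of the effects. It has level $\alpha$ under (1) in finite samples.
- We give the sample size at which ignorance of the dependence becomes harmless. For dense effects we prove that its exponent cannot be lowered.
- We obtain the exact boundary under random censoring, with matching upper and lower bounds.

The closest earlier results are those of Arias-Castro et al. (2011) and Ingster et al. (2010). Ours differ in two main respects. First, the predictors outside the active set may be arbitrarily dependent, on each other and on the active ones, and may carry arbitrary effects. Second, we use marginal exceedances only to choose the predictors that are examined on a vanishing fraction of the data. The null distribution of an exceedance count is therefore never needed.

The individual devices are borrowed. They are data splitting after screening (Cox 1975; Wasserman and Roeder 2009), ridge and random-subspace Hotelling statistics (Chen et al. 2011; Thulin 2014), confidence sets for nuisance parameters (Berger and Boos 1994), and products and averages of e-values (Vovk and Wang 2021; Waudby-Smith and Ramdas 2024). For independent Gaussian features, it is known that prediction becomes possible at the detection boundary (Ingster et al. 2009).

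Section 2 describes the test, and Sect. 3 states its properties. Section 4 treats censored responses, and Sect. 5 discusses what remains open. All proofs are in the Appendix.

## 2 Methodology

We write $\|\cdot\|$ and $\|\cdot\|_1$ for the Euclidean and $\ell_1$ norms, $\lambda_{\max}$ for the largest eigenvalue, $\preceq$ for the positive semidefinite order, and $\#$ for cardinality. The data are $n$ independent copies of $(Y,\mathbf x)$. Throughout, $p\ge16$ and
$$L=(2\log p)^{1/2},\qquad \ell=\log\log p .$$
The distribution function $F$ of $Y$ is continuous, and $\max_k|X_k|\le B$ for a known $B\ge1$ that may grow with $n$.

### 2.1 A short review of quantile correlation

Let $Q$ be the $\tau$th quantile of $Y$. Put $\psi=\tau-I(Y\le Q)$ and $X_k^\circ=X_k-E(X_k)$, and define
$$c_k=E(\psi X_k^\circ),\qquad v_k^2=E\{(\psi X_k^\circ)^2\},\qquad \rho_k=c_k/v_k. \tag{2}$$
Li et al. (2015, Lemma 1) showed, under a joint density condition, that the quantile covariance $c_k$ vanishes exactly when $\theta_{\tau,k}$ does. We therefore take $H_0$ to mean $c_1=\dots=c_p=0$.

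The effect size $\rho_k$ is a studentized quantile correlation. It equals the usual one when $v_k^2=\tau(1-\tau)\operatorname{var}(X_k)$, which is always so at the median.

### 2.2 The screening statistics

Split the sample into three small folds $I_1,I_2,I_3$ of size $n_1=\lfloor n/(4\ell)\rfloor\ge1$ and a main fold $I_0$ of size $n_0=n-3n_1$. Let $\widehat F$ and $\overline X_k$ be the empirical distribution function and the sample means on $I_0$. For any observation, define the estimated score and its margin of error by
$$\widehat\psi=\tau-I\{\widehat F(Y)\le\tau\},\qquad D=I\big[|\widehat F(Y)-\tau|\le\{\log(4/\alpha)/(2n_0)\}^{1/2}\big]. \tag{3}$$
Let $A$ be the supremum of $|\widehat\psi|+D$ over all possible observations. With $0/0=0$, the screening statistics are
$$Z_k=\frac{\sum_{i\in I_0}\widehat\psi_i(X_{ik}-\overline X_k)}{\{\sum_{i\in I_0}\widehat\psi_i^2(X_{ik}-\overline X_k)^2\}^{1/2}} .$$

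### 2.3 The testing procedure

Carry out (S1)–(S3) for every integer $t\in[0,2L]$ and every power of two $N\in[1,p]$.

(S1). Draw $k_1,\dots,k_N$ independently and uniformly from $\mathcal E_t=\{k:|Z_k|\ge t\}$. Put $\mathbf w_i=(X_{ik_j}-\overline X_{k_j})_{j\le N}$.

(S2). Compute
$$\boldsymbol\Omega=\mathbf I+n_1^{-1}\sum_{i\in I_1}\mathbf w_i\mathbf w_i^{\mathrm T},\qquad \mathbf z=n_1^{-1/2}\sum_{i\in I_2}\widehat\psi_i\mathbf w_i,\qquad \mathbf u=\boldsymbol\Omega^{-1}\mathbf z .$$

(S3). On the last fold, compute
$$V_i=\frac{\mathbf u^{\mathrm T}\mathbf w_i}{\max\{(n_1\mathbf u^{\mathrm T}\boldsymbol\Omega\mathbf u)^{1/2},\,4AB\|\mathbf u\|_1\}},\qquad W_i=\widehat\psi_iV_i-D_i|V_i|,\qquad T_{t,N}=\prod_{i\in I_3}(1+W_i).$$
Set $T_{t,N}=1$ if $\mathcal E_t$ is empty or $\mathbf u=\mathbf 0$.

(S4). Reject $H_0$, and write $\Psi=1$, if the average of all the $T_{t,N}$ is at least $2/\alpha$.

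Screening uses almost all the data, so it loses nothing in the leading constant. Step (S2) removes the dependence among the sampled predictors, whatever its form. Screening can retain too many predictors if many of them have moderate effects, but then a single random draw from $\mathcal E_t$ already reveals an effect.

The margin $D$ accounts for the estimation of $Q$, which cannot be ignored under (1). For example, let $\tau=1/2$, let all predictors equal one random sign $X$, and let $Y=(2+X)\epsilon$ with an independent standard normal $\epsilon$. The sample quantile covariance has influence function $\psi\{X-E(X\mid Y=Q)\}$ (cf. Li et al. 2015). The scaled sample quantile correlation then has limiting variance $5/4$, whereas the multiplier bootstrap of Xu and An (2024) gives $1$.

## 3 Theoretical properties

We use the following conditions. The constant $K$ is fixed, and limits are taken as $n,p\to\infty$.

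(C1). $F$ is continuous and $\max_k|X_k|\le B$.

(C2). $\operatorname{var}(X_k)\le K$ and $v_k^2\ge1/K$ for all $k$, and $B^2\log^4p\le n$.

(C3). $E\big[\mathbb P\{|F(Y)-\tau|\le u\mid\mathbf x\}^2\big]\le K^2u^2$ for all $u>0$.

Conditions (C1) and (C2) correspond to the strongly bounded case of Xu and An (2024) and allow $p$ to be exponential in a power of $n$. Condition (C3) holds if, near $Q$, the conditional density of $Y$ is at most a constant times its marginal density. None of the conditions restricts the dependence among the predictors.

**Theorem 1** *Under $H_0$ and (C1), $\mathbb P(\Psi=1)\le\alpha$ for every $n$ and $p$ for which the procedure is defined.*

To describe the alternatives, fix a sparsity exponent $\beta\in(0,1]$, a collinearity exponent $\zeta\in[0,1-\beta]$ and a strength $r\ne0$. Put $\mu_r^2=2r\log p$ if $r>0$, and $\mu_r^2=p^r$ if $r<0$. Let $\mathcal A(\beta,\zeta,r)$ consist of all laws satisfying (C1)–(C3) for which some $S\subset\{1,\dots,p\}$ has
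$$\#(S)\ge p^{1-\beta},\qquad \lambda_{\max}(\mathbf R_S)\le\kappa=2p^{\zeta},\qquad \min_{k\in S}n^{1/2}|\rho_k|\ge\mu_r. \tag{4}$$
Here $\mathbf R_S$ is the correlation matrix of $(X_k)_{k\in S}$. The set $S$ need not contain all predictors with an effect. In a genetic study, for instance, it could consist of a few weakly correlated causal variants, each with any number of correlated proxies outside $S$.

Write $a=1-\zeta$ and $b=1-\zeta-\beta$. Then $p^a$ and $p^b$ are the effective numbers of predictors and of effects. Define
$$r^*(\beta,\zeta)=\begin{cases}\beta-a/2,&\beta<3a/4,\\[2pt] (a^{1/2}-b^{1/2})^2,&\beta\ge3a/4.\end{cases}$$

**Theorem 2** *Suppose that $r>r^*=r^*(\beta,\zeta)$ and*
$$n\ge B^2p^{\,a-4\max(r^*,0)}. \tag{5}$$
*Then $\sup_{\mathbb P\in\mathcal A(\beta,\zeta,r)}\mathbb P(\Psi=0)\to0$.*

Call a class *undetectable* if every sequence of tests with level $\alpha+o(1)$ over the null laws satisfying (C1)–(C3) has minimum power at most $\alpha+o(1)$ over that class. In the lower bounds, $K$ is at least a constant depending only on $\tau$.

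**Theorem 3** *If $r<r^*(\beta,\zeta)$ and $p^b\mu_r^2=o(n)$, then $\mathcal A(\beta,\zeta,r)$ is undetectable.*

The condition on $n$ in Theorem 3 is essentially the requirement that the class be nonempty. Indeed, the Cauchy–Schwarz inequality gives $(\sum_{k\in S}|c_k|)^2\le K\kappa\,\#(S)$, so (4) forces $p^b\mu_r^2=O(n)$.

When $\zeta=0$, the function $r^*$ is the Ingster–Donoho–Jin boundary. Hence, under (5), the boundary for independent predictors survives any dependence outside $S$. By comparison, the maximum test needs $r>\{1-(1-\beta)^{1/2}\}^2$ even under independence (Arias-Castro et al. 2011, Theorem 1), which is strictly worse for $1/2<\beta<3/4$.

When $\zeta=1-\beta$, the eigenvalue restriction is void and $r^*=\beta$. With no assumption on dependence at all, $s$ effects are thus detectable precisely above the size $\{2\log(p/s)/n\}^{1/2}$.

Condition (5) is void for $\beta\ge3a/4$. For $\beta\ge2a/3$ and fixed $B$, it holds eventually whenever the class is nonempty. For $\beta\ge a/2$, it follows from $Bp^b\le n^{1/2}$, the counterpart of the familiar restriction that the number of effects be at most about $n^{1/2}$. For dense effects, that is $\beta<a/2$, it reads $n\ge B^2p^a$. This last exponent is sharp.

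**Theorem 4** *Let $\beta<a/2$ and $n=p^{\omega+o(1)}$ with $a/2<\omega<a$. Then $\mathcal A(\beta,\zeta,r)$ is undetectable whenever*
$$r<\min\{r^*/2,\ \beta-\omega/2,\ \beta-b/2,\ \omega-b\},$$
*and this minimum is strictly larger than $r^*$.*

## 4 Extension to censored responses

Suppose that we observe only $Y^*=\min(Y,U)$ and $\delta=I(Y\le U)$, where $U$ is a censoring time. We add one condition.

(C4). $U$ is independent of $(Y,\mathbf x)$, $\tau+2/K\le1$, and $\mathbb P(U\ge Q_+)\ge1/K$, where $Q_+$ is the $(\tau+1/K)$th quantile of $Y$.

Let $H(y)=\mathbb P(Y^*\ge y)$ and $\Lambda=-\log(1-F)$. Replace $\psi$ by the negative of the Kaplan–Meier influence function (Reid 1981),
$$\psi=(1-\tau)\Big\{\int_{-\infty}^{Y^*}\frac{I(y\le Q)}{H(y)}\,d\Lambda(y)-\frac{\delta I(Y^*\le Q)}{H(Y^*)}\Big\}. \tag{6}$$
Since $H(y)=\{1-F(y)\}\mathbb P(U\ge y)$, averaging over $U$ gives
$$E(\psi\mid Y,\mathbf x)=(1-\tau)\Big[\frac1{1-F\{\min(Y,Q)\}}-1-\frac{I(Y\le Q)}{1-F(Y)}\Big]=\tau-I(Y\le Q).$$
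Thus $c_k$ and $H_0$ are unchanged, while $v_k$ and $\rho_k$ in (2) are now computed from (6).

On $I_0$, let $\widehat H$ be the empirical version of $H$, truncated below at $1/n$. Let $\widehat\Lambda$ be the Nelson–Aalen estimator and $\widehat F=1-\exp(-\widehat\Lambda)$. Define $\widehat\psi$ by substituting $\widehat H$, $\widehat\Lambda$ and $I\{\widehat F(\cdot)\le\tau\}$ for $H$, $\Lambda$ and $I(\cdot\le Q)$ in (6). Run (S1)–(S4) with this score and the margin
$$D=\ell^{1/2}\big[n^{-1/2}+\delta I\{|\widehat F(Y^*)-\tau|\le(\ell/n)^{1/2}\}\big].$$

**Theorem 5** *Add (C4) to the conditions on the null and alternative laws. Then the test has level at most $\alpha+o(1)$, uniformly over the null laws, and Theorem 2 holds. Theorem 3 also holds, even if the marginal laws of $Y$ and $U$ are fixed and known.*

Censoring therefore affects the boundary only through $v_k$. In the least favourable laws, it replaces the variance factor $\tau(1-\tau)$ by Greenwood's $(1-\tau)^2\int_{-\infty}^Q H^{-1}d\Lambda$.

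## 5 Discussion

Under (5), dependence moves the minimax boundary only through the collinearity of the active predictors. Two cases remain open. For $a/2\le\beta<2a/3$, we do not know whether $r^*$ is attainable when $p^b\ll n\ll p^{3a-4\beta}$. For $\beta<a/2$ and $n\ll p^a$, Theorem 4 shows that the boundary moves but does not locate it.

The power results are asymptotic and assume bounded predictors. The test is randomized and conservative, and we have not studied its performance by simulation.

## Appendix A: Necessary lemmas

We argue along an arbitrary sequence of laws satisfying the conditions, which gives uniformity. The abbreviation "w.h.p." means with probability tending to one. The letter $C$ denotes constants depending only on $\alpha,\tau,K$ and the fixed exponents. Lemmas 2–5 cover both complete and censored responses. In both cases $|\psi|\le C$ and $E(\psi)=0$.

**Lemma 1** (Tropp 2012, Theorem 1.1) *Consider $m$ independent positive semidefinite $N\times N$ matrices, each with mean $\mathbf I$ and largest eigenvalue at most $R$. With probability at least $1-2N\exp\{-m/(12R)\}$, all eigenvalues of their average lie in $[1/2,3/2]$.*

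**Lemma 2** *Put $\Delta=\ell[n^{-1/2}+I\{|F(Y)-\tau|\le\ell n^{-1/2}\}]$. W.h.p., every possible observation satisfies $|\widehat\psi-\psi|+D\le\Delta$, and hence $A\le C\ell$. In the censored case, w.h.p. every observation also satisfies $|\widehat\psi-\psi|\le D$. For any function $V$ of $\mathbf x$,*
$$E(\Delta|V|)\le C\ell^2n^{-1/2}\{E(V^2)\}^{1/2}. \tag{7}$$

*Proof* Inequality (7) follows from (C3) and the Cauchy–Schwarz inequality. For complete responses, the first claim follows from $\sup|\widehat F-F|=O_P(n^{-1/2})$ and $\ell\to\infty$.

For censored responses, put $H_1(y)=\mathbb P(Y^*\le y,\delta=1)$, so that $d\Lambda=dH_1/H$. The empirical versions of $H$ and $H_1$ have uniform error $O_P(n^{-1/2})$, and $H\ge K^{-2}$ on $(-\infty,Q_+]$. For $j=1,2$, replace $\widehat H$ by $H$ in $\int\widehat H^{-j}d\widehat H_1$ and then integrate by parts. This shows that the integral differs from $\int H^{-j}dH_1$ by $O_P(n^{-1/2})$, uniformly over half-lines contained in $(-\infty,Q_+]$.

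In particular, $\widehat F-F=O_P(n^{-1/2})$ uniformly up to $Q_+$. Beyond $Q_+$, both functions exceed $\tau+1/(2K)$ w.h.p. Hence $I\{\widehat F(y)\le\tau\}$ and $I(y\le Q)$ differ only where both $|F(y)-\tau|$ and $|\widehat F(y)-\tau|$ are $O_P(n^{-1/2})$.

The integral in (6) is therefore estimated with uniform error $O_P(n^{-1/2})$. So is the second term, except when $\delta=1$ and the two indicators differ at $Y^*$, in which case its error is at most $C$. Since $\ell\to\infty$, w.h.p. $|\widehat\psi-\psi|\le D\le\Delta/2$. ∎

Define
$$m_k=n_0^{1/2}\rho_k,\qquad \xi_k=(\psi X_k^\circ-c_k)/v_k,\qquad G_k=n_0^{-1/2}\sum_{i\in I_0}\xi_{ik}.$$
The variable $\xi_k$ is centred, is bounded by $CB$, and has variance $1-\rho_k^2$.

**Lemma 3** *Uniformly in $k$, $Z_k=\{1+o_P(1)\}\{m_k+G_k+o_P(L)\}$.*

*Proof* All sums are over $I_0$. A sum of independent variables in $[0,R]$ exceeds twice its mean plus $Rx$ with probability at most $e^{-x}$. Take $R=4\ell B$ and $x=2\log p$. Then (7) and (C2) give $\max_k\sum_i\Delta_i|X_{ik}^\circ|\le C\ell^2n^{1/2}$ w.h.p. Hoeffding's inequality gives, w.h.p.,
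$$\max_k|\overline X_k-E(X_k)|\le CB\{\log(p)/n\}^{1/2}. \tag{8}$$
Also $|\sum_i\widehat\psi_i|\le|\sum_i\psi_i|+\sum_i\Delta_i=O_P(\ell^2n^{1/2})$. The numerator of $Z_k$ thus equals $\sum_i\psi_iX_{ik}^\circ+O_P(\ell^2n^{1/2})$ uniformly in $k$, and $\ell^2=o(L)$.

By the triangle inequality, the denominator divided by $n_0^{1/2}$ differs from $\{n_0^{-1}\sum_i(\psi_iX_{ik}^\circ)^2\}^{1/2}$ by at most
$$\Big(4\ell Bn_0^{-1}\sum_i\Delta_i|X_{ik}^\circ|\Big)^{1/2}+A|\overline X_k-E(X_k)|=o_P(1).$$
The variables $(\psi X_k^\circ)^2$ have range and variance at most $CB^2$. By Bernstein's inequality, their averages equal $v_k^2+o_P(1)$ uniformly in $k$. ∎

**Lemma 4** *Fix $\varepsilon>0$.*

(i) *For fixed $x>0$, w.h.p. $\#\{k:|G_k|\ge xL\}\le p^{1-x^2+\varepsilon}$.*

(ii) *Suppose that $\#(S)=s=\lceil p^{1-\beta}\rceil$, $\lambda_{\max}(\mathbf R_S)\le\kappa$ and $\max_k|m_k|\le4L$. Let $x\ge0$ be fixed, with $x=0$ or $x^2<b$. For any deterministic signs $e_k$, w.h.p.*
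$$\#\{k\in S:e_kG_k\ge xL-L^{1/2}\}\ge p^{1-\beta-x^2-\varepsilon}.$$

*Proof* Bernstein's inequality gives $\mathbb P(|G_k|\ge xL)\le p^{-x^2+o(1)}$, so (i) follows from Markov's inequality.

In (ii), absorb $e_k$ into $\xi_k$. For $x=0$, use $\mathbb P(G_k<-L^{1/2})\le1/L$ and Markov's inequality.

For $x>0$, put $y=xL$ and $\gamma_{kl}=\operatorname{cov}(\xi_k,\xi_l)$. If $\xi$ is $\xi_k$ or $\xi_k+\xi_l$, a Taylor expansion gives
$$n_0\log E\exp(yn_0^{-1/2}\xi)=y^2\operatorname{var}(\xi)/2+O(y^3Bn^{-1/2}), \tag{9}$$
and the remainder is $o(1)$ by (C2). Similarly, under the law tilted by $e^{yG_k}$, the variable $G_k$ has mean $y+o(1)$ and bounded variance. Hence
$$J_k=e^{yG_k}I(|G_k-y|\le L^{1/2})/E(e^{yG_k})$$
satisfies $E(J_k)=1-o(1)$ and $J_k\le p^{x^2+o(1)}$, uniformly in $k$.

If $|\gamma_{kl}|\le L^{-3}$, then (9) gives $E(J_kJ_l)\le1+o(1)$. Because $\psi$ is bounded, the matrix $(\gamma_{kl})_{k,l\in S}$ has largest eigenvalue at most $C\kappa$. Its trace is at most $s$, so $\sum_{k,l\in S}\gamma_{kl}^2\le C\kappa s$. At most $C\kappa sL^6$ pairs therefore have $|\gamma_{kl}|>L^{-3}$, and each has $E(J_kJ_l)\le p^{x^2+o(1)}$. Since $x^2<b$, these pairs contribute $o(s^2)$ in total.

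It follows that $\sum_{k\in S}J_k$ has variance $o(s^2)$ and exceeds $s/2$ w.h.p. Dividing by the upper bound on $J_k$ proves (ii). ∎

For a pair $(t,N)$, let $\mathbf c_*=(c_{k_j})_{j\le N}$, and let $\boldsymbol\Sigma_*$ be the population covariance matrix of the sampled predictors. Let $\mathcal B_{t,N}$ be the event that $\mathcal E_t$ is nonempty and some $\mathbf y\ne\mathbf 0$ satisfies
$$\frac{n(\mathbf y^{\mathrm T}\mathbf c_*)^2}{\mathbf y^{\mathrm T}(\boldsymbol\Sigma_*+\mathbf I)\mathbf y}\ge(N\log p)^{1/2}. \tag{10}$$

**Lemma 5** *For any deterministic sequence of pairs $(t,N)$ with $B^2N\log^2p\le n$, we have $\mathbb P(\mathcal B_{t,N},\Psi=0)\to0$.*

*Proof* Condition on $I_0$ and the draws, and suppose that $\mathcal B_{t,N}$, (8) and the conclusions of Lemma 2 hold. For a new observation, $E(\psi\mathbf w)=\mathbf c_*$. By (8), the matrix $\mathbf M=E(\mathbf w\mathbf w^{\mathrm T})$ satisfies $\mathbf M\preceq\boldsymbol\Sigma_*+\mathbf I$ for large $p$.

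Apply Lemma 1 to $(\mathbf M+\mathbf I)^{-1/2}(\mathbf w_i\mathbf w_i^{\mathrm T}+\mathbf I)(\mathbf M+\mathbf I)^{-1/2}$, with $R=5B^2N$. Since $n_1/R\ge\log^2(p)/(C\ell)$, w.h.p.
$$\mathbf M\preceq2\boldsymbol\Omega,\qquad\boldsymbol\Omega\preceq3(\boldsymbol\Sigma_*+\mathbf I).$$
Condition also on such a fold $I_1$. Put $\boldsymbol\nu=n_1^{1/2}\mathbf c_*$ and $q=\boldsymbol\nu^{\mathrm T}\boldsymbol\Omega^{-1}\boldsymbol\nu$. By (10) and the Cauchy–Schwarz inequality, $q\ge(N\log p)^{1/2}/(C\ell)$.

For every $\mathbf y$, bound the variance of $\mathbf y^{\mathrm T}\mathbf z$ using $A\le C\ell$, and its bias using (7). This gives $E[\{\mathbf y^{\mathrm T}(\mathbf z-\boldsymbol\nu)\}^2]\le C\ell^4\mathbf y^{\mathrm T}\boldsymbol\Omega\mathbf y$. Therefore
$$\mathbf u^{\mathrm T}\boldsymbol\nu=q+O_P(\ell^2q^{1/2}),\qquad(\mathbf u^{\mathrm T}\boldsymbol\Omega\mathbf u)^{1/2}\le q^{1/2}+O_P(\ell^2N^{1/2}).$$
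Consequently, w.h.p.,
$$\eta:=\frac{\mathbf u^{\mathrm T}\boldsymbol\nu}{(\mathbf u^{\mathrm T}\boldsymbol\Omega\mathbf u)^{1/2}}\ge\frac14\min\Big(q^{1/2},\frac q{\ell^3N^{1/2}}\Big)\ge(\log p)^{1/5}.$$

Finally, condition on $I_2$. We have $\|\mathbf u\|_1^2\le N\mathbf u^{\mathrm T}\boldsymbol\Omega\mathbf u$ and, for large $p$, $16A^2B^2N\le n_1$. The maximum in (S3) is thus attained by its first argument, so $n_1E(\psi V)=\eta$ and $n_1E(V^2)\le2$.

Since $W\ge\psi V-\Delta|V|$, inequality (7) gives $n_1E(W)\ge\eta-C\ell^2$. Moreover $n_1E(W^2)\le C\ell^2$ and $|W|\le1/2$. The inequality $\log(1+W)\ge W-W^2$ now yields $\log T_{t,N}\ge\eta-O_P(\ell^2)$. The average in (S4) has $O(\log^2p)$ positive terms, so it diverges. ∎

## Appendix B: Proofs of the theorems

**Proof of Theorem 1** By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990), the event $\sup|\widehat F-F|\le\{\log(4/\alpha)/(2n_0)\}^{1/2}$ has probability at least $1-\alpha/2$. It depends only on $I_0$, and it implies $|\widehat\psi-\psi|\le D$.

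By construction $|W_i|\le1/2$, so on this event $0<1+W_i\le1+\psi_iV_i$. Given $I_0,I_1,I_2$ and the draws, the variables $\psi_iV_i$, $i\in I_3$, are independent. They have mean zero because $E(\psi)=0$ and all $c_k=0$. On this event, the average in (S4) therefore has conditional mean at most one. By Markov's inequality, it reaches $2/\alpha$ with probability at most $\alpha/2$. ∎

**Proof of Theorem 2** Shrink $S$ to $\lceil p^{1-\beta}\rceil$ elements, which does not increase $\lambda_{\max}(\mathbf R_S)$. We first give two ways in which $\mathcal B_{t,N}$ can occur.

For fixed $\varepsilon>0$, call $k$ *strong* if $|m_k|\ge\varepsilon L$, and *weak* otherwise. If the single draw for $(t,1)$ is strong, then $\mathcal B_{t,1}$ holds for large $p$, by (C2).

Next, condition on $I_0$ and put $M=\#(\mathcal E_t\cap S)$ and $f=M/\#(\mathcal E_t)$. Take $y_j=\operatorname{sign}(c_{k_j})I(k_j\in S)$ in (10). Then $\|\mathbf y\|^2$ is binomial with mean $Nf$, and $n^{1/2}\mathbf y^{\mathrm T}\mathbf c_*\ge\|\mathbf y\|^2\mu_rK^{-1/2}$. Any signed sum of $M$ distinct predictors in $S$ has variance at most $K\kappa M$. Averaging over the draws gives
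$$E\{\mathbf y^{\mathrm T}(\boldsymbol\Sigma_*+\mathbf I)\mathbf y\}\le(K+1)Nf+K\kappa(Nf)^2/M .$$
If $Nf\ge\ell$, the Chebyshev and Markov inequalities show that the left side of (10) is at least $\mu_r^2\min(Nf,M/\kappa)/(C\ell)$ with probability $1-O(1/\ell)$. So $\mathcal B_{t,N}$ holds with conditional probability tending to one whenever
$$Nf\ge\ell,\qquad\mu_r^2\min(Nf,M/\kappa)\ge\ell^2(N\log p)^{1/2}. \tag{11}$$

*Case 1: $\beta<a/2$.* The classes decrease as $r$ increases, so we may assume $r^*<r<0$. Fix $r'\in(r^*,r)$. Take $t=0$, and let $N$ be the least power of two above $p^{2\beta-2r'}$.

Here $f\ge p^{-\beta}$ and $M/\kappa\ge p^b/2$. Up to constants, $\mu_r^2Nf/N^{1/2}\ge p^{r-r'}$ and $\mu_r^2M/(\kappa N^{1/2})\ge p^{r+r'-2r^*}$. Both exponents are positive, so (11) holds. Since $2\beta-2r'<a$, we have $N\le p$, and (5) gives $B^2N\log^2p\le n$ for large $p$. Lemma 5 applies.

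*Preparation for $\beta\ge a/2$.* Now $r>0$. Along any subsequence on which $\max_k|m_k|>4L$, take $t=\lfloor2L\rfloor$. Lemma 4(i) gives $\max_k|G_k|<3L/2$ w.h.p. By Lemma 3, w.h.p. $\mathcal E_t$ is nonempty and all its members have $|m_k|\ge L/4$. Lemma 5 then applies with $N=1$. We may therefore assume $\max_k|m_k|\le4L$.

Let $r'\in(r^*,r)$, and let $x\ge0$ satisfy $x=0$ or $x^2<b$. Put $y=(r')^{1/2}+x$ and $t=\lfloor yL\rfloor$, and take $\varepsilon<y/2$. Apply Lemmas 3 and 4 with $e_k=\operatorname{sign}(c_k)$, and recall that $n_0/n\to1$. W.h.p.,
$$M\ge p^{1-\beta-x^2-\varepsilon},\qquad\#\{k\in\mathcal E_t:k\text{ is weak}\}\le p^{1-(y-2\varepsilon)^2+\varepsilon}. \tag{12}$$

*Case 2: $\beta\ge3a/4$.* At $r'=r^*$ and $x=b^{1/2}$, we would have $y=a^{1/2}$ and $y^2-x^2=\beta$. Choose $r'$ slightly above $r^*$, and then choose an admissible $x$ so close to $b^{1/2}$ that $y\le2$ and $y^2-x^2>\beta$. For small $\varepsilon$, (12) shows that the weak indices form a vanishing fraction of $\mathcal E_t$. A single draw is strong w.h.p., and Lemma 5 applies.

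*Case 3: $a/2\le\beta<3a/4$.* Here $r^*<a/4<b$ and $3r^*<\beta$. Choose $r'$ so that these inequalities persist, and take $x=(r')^{1/2}$. Then $y=2(r')^{1/2}\le1$. Require also that $9\varepsilon<2(r'-r^*)$.

By (12), $\mathcal E_t$ contains at most $p^{1-4r'+5\varepsilon}$ weak indices. If $\#(\mathcal E_t)>p^{1-4r'+6\varepsilon}$, a single draw is strong with conditional probability at least $1-p^{-\varepsilon}$.

Otherwise $f\ge p^{-\beta+3r'-7\varepsilon}$. Let $N$ be the least power of two above $p^{2\beta-6r'+16\varepsilon}$. Then
$$N^{1/2}\le2p^{\beta-3r'+8\varepsilon},\qquad Nf\ge p^{\beta-3r'+9\varepsilon},\qquad M/\kappa\ge p^{b-r'-\varepsilon}/2 .$$
The last exponent exceeds the first by $2(r'-r^*)-9\varepsilon>0$, so (11) holds. The exponent of $N$ is below $2\beta-6r^*=a-4r^*$. Thus $N\le p$, and (5) gives $B^2N\log^2p\le n$ for large $p$.

Hence $\mathcal B_{t,1}\cup\mathcal B_{t,N}$ holds w.h.p. Applying Lemma 5 to both pairs completes the proof. ∎

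**Proof of Theorem 3** We adapt the truncated second moment argument of Ingster (1997), in a form that also covers censoring. Let $O$ denote the observed response, and put $\phi=\psi/\{E(\psi^2)\}^{1/2}$. We use a bounded function $h$, constant on $(Q,\infty)$, such that
$$E\{h(Y)\mid O\}=\phi. \tag{13}$$
For complete responses, take $h=\phi$. Write $\mu=\mu_r$ and $\gamma=\mu n^{-1/2}$.

*Construction.* Put $g=\lfloor p^\zeta\rfloor$, $p'=\lfloor p/g\rfloor$ and $s'=\lceil p^{1-\beta}/g\rceil$. Then $p'\asymp p^a$, $s'\asymp p^b$ and $s'\gamma^2\to0$. We construct $p'$ predictors, repeat each of them $g$ times, and fill any remaining positions with independent random signs.

Under the null law $\mathbb P_0$, the $p'$ predictors are independent random signs, independent of the response. Now take a set $S$ of size $s'$ and signs $e_k$. Under the corresponding alternative, the predictors take values $\pm1$ and are conditionally independent given $Y$, with
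$$E(X_k\mid Y)=\gamma e_kh(Y)I(k\in S).$$
Then $\operatorname{var}(X_k)=1$, $v_k^2=E(\psi^2)\ge\tau(1-\tau)$, and $\rho_k=\gamma e_k$ on $S$. After repetition, the active correlation matrix has largest eigenvalue at most $g(1+Cs'\gamma^2)\le\kappa$.

To check (C3), put $f_y(\mathbf x)=\prod_{k\in S}\{1+\gamma e_kh(y)X_k\}$, and let $f_+$ be its value for $y>Q$. The density of $\mathbf x$ relative to $\mathbb P_0$ is at least $(1-\tau)f_+$. For any set $J$, therefore,
$$E\{\mathbb P(Y\in J\mid\mathbf x)^2\}\le\frac{\mathbb P(Y\in J)^2}{1-\tau}\sup_yE_0(f_y^2/f_+)\le\frac{\mathbb P(Y\in J)^2}{1-\tau}(1+C\gamma^2)^{s'}.$$
These laws thus belong to $\mathcal A(\beta,\zeta,r)$ for large $p$. It suffices to show that a mixture of them approaches $\mathbb P_0$ in total variation.

The likelihood ratio of one observation is $f_Y(\mathbf x)$ averaged over the null law of $Y$ given $O$. Below, $h$ and $h'$ denote conditionally independent copies of $h(Y)$ given $O$, so that $E(hh')=E(\phi h)=1$. Draw $S$ uniformly, and let $j$ be the size of its overlap with an independent copy $S'$. By Hoeffding (1963, Theorem 4),
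$$E(z^j)\le\exp\{(z-1)s'^2/p'\}\quad\text{for }z>0. \tag{14}$$

*The case $r<0$.* Draw the signs independently and uniformly, and put $R=\mu^2\sum_{k\in S\cap S'}e_ke_k'$. Then $|R|=o(n)$. The product of the two likelihood ratios has null expectation
$$\Big\{E\prod_{k\in S\cap S'}(1+\gamma^2e_ke_k'hh')\Big\}^n\le e^{C|R|}.$$
Since $r<a/2-b$, we have $s'^2\mu^4/p'\to0$, and (14) gives $E\cosh(2CR)\to1$. Hence $E(e^{C|R|})\to1$, and the chi-square distance of the mixture from $\mathbb P_0$ vanishes.

*The case $r>0$.* Take all $e_k=1$. Put $L'=a^{1/2}L$ and $\widetilde Z_k=n^{-1/2}\sum_i\phi_iX_{ik}$. Truncate the likelihood ratio for $S$ to the event $\max_{k\in S}\widetilde Z_k\le L'$.

Since $r<r^*\le(a^{1/2}-b^{1/2})^2$, we have $b<(a^{1/2}-r^{1/2})^2$. By Bernstein's inequality and a union bound, the event has probability tending to one under the alternative $S$.

Let $\lambda=\max(2\mu-L',0)$, and bound the product of the two indicators by $\exp\{\lambda\sum_{k\in S\cap S'}(L'-\widetilde Z_k)\}$. Coordinates outside $S\cap S'$ integrate to one. For one observation, each coordinate in $S\cap S'$ integrates to
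$$1+\{\mu^2hh'-\lambda\mu\phi(h+h')+\lambda^2\phi^2/2\}/n+O(L^4/n^2).$$
As $jL^2=o(n)$, the product of the two truncated ratios has null expectation at most
$$\exp[j\{\mu^2-2\lambda\mu+\lambda^2/2+\lambda L'+o(L^2)\}]=\exp[j\{\mu^2-\lambda^2/2+o(L^2)\}].$$
By (14), the truncated mixture has second moment at most $\exp\{p^{\chi+o(1)}\}$, where
$$\chi=\begin{cases}2b-a+2r,&r\le a/4,\\ 2\{b-(a^{1/2}-r^{1/2})^2\},&r>a/4.\end{cases}$$
In both cases $r<r^*$ implies $\chi<0$. The first and second moments therefore tend to one, and the total variation distance tends to zero. ∎

**Proof of Theorem 4** Each term in the minimum exceeds $r^*=\beta-a/2=a/2-b$, because $r^*<0$, $b<a$ and $a/2<\omega<a$.

Keep $\phi,\mu,p',s'$ and the repetition step from the preceding proof. Put $d=\max(2n,s')$ and $q=2s'/p'$. The predictors are the signs of
$$\widetilde X_{ik}=n^{-1/2}\vartheta_k\phi_i+\mathbf l_k^{\mathrm T}\mathbf f_i+\epsilon_{ik},$$
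where $\mathbf f_i\sim N(\mathbf 0,\mathbf I_d)$ and $\epsilon_{ik}\sim N(0,1)$ are independent of each other and of the responses. Give the loadings $\mathbf l_k$ independent $N\{\mathbf 0,\mathbf I_d/(10d)\}$ priors. Under the null, all $\vartheta_k=0$. Under the alternative, the $\vartheta_k$ are independent, equal to $\pm2\mu$ with probability $q/2$ each, and zero otherwise.

*Membership in the class.* W.h.p. there are at least $s'$ nonzero $\vartheta_k$. Let $S$ index the first $s'$ of them. Since $s'\le d$, the Gaussian loading matrix on $S$ has squared operator norm at most $1/2$ w.h.p. Given $Y$, the latent covariance matrix on $S$ then lies between $\mathbf I$ and $3\mathbf I/2$.

Entrywise powers do not increase the largest eigenvalue of a correlation matrix. A Hermite expansion therefore bounds the conditional covariance matrix of the signs by $3\mathbf I/2$. Their conditional means add only $O(s'\mu^2/n)=o(1)$, because $r<\omega-b$. So the eigenvalue bound in (4) holds after repetition.

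Expanding the normal distribution function at zero gives $n^{1/2}|\rho_k|\ge\{1-o(1)\}\,2\mu\{4/(3\pi)\}^{1/2}>\mu$ on $S$. Condition (C2) is clear. Condition (C3) holds because $\mathbf x$ depends on $Y$ only through $\psi$. It remains to compare the two mixtures, and we may reveal the latent $\widetilde X_{ik}$.

*Comparison of the mixtures.* Condition on the responses and on the $n\times d$ matrix $\boldsymbol\Gamma$ with rows $\mathbf f_i^{\mathrm T}$. Put $\mathbf v=n^{-1/2}(\phi_i)_{i\le n}$ and $\mathbf W=\mathbf I+\boldsymbol\Gamma\boldsymbol\Gamma^{\mathrm T}/(10d)$. After the loadings are integrated out, the latent columns are independent with laws $N(\vartheta_k\mathbf v,\mathbf W)$.

First replace $\vartheta_k$ by a centred normal variable $\vartheta_k'$ with the same variance $\sigma^2=4q\mu^2$. By sufficiency, each column reduces to $N(w\vartheta_k,1)$, where $w^2=\mathbf v^{\mathrm T}\mathbf W^{-1}\mathbf v\le C$. The density of $N(0,1+w^2\sigma^2)$ is eventually at least half the standard normal density. By a Hermite expansion, the chi-square distance per column is at most
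$$2\sum_{j\ge4}w^{2j}\{E(\vartheta_k^j)-E(\vartheta_k'^j)\}^2/j!=O(q^2\mu^8).$$
The total over all columns is $O(p^{4r-2r^*})=o(1)$.

After this replacement, the columns have law $N(\mathbf 0,\mathbf W+\sigma^2\mathbf v\mathbf v^{\mathrm T})$. This amounts to adding $10d\sigma^2\mathbf v\mathbf v^{\mathrm T}$ to the unobserved Wishart matrix $\boldsymbol\Gamma\boldsymbol\Gamma^{\mathrm T}$, over which we now average.

Rotate $\mathbf v$ onto the first coordinate axis. The addition then only shifts the scalar Schur complement belonging to the first diagonal entry. That complement has law $\chi^2_{d-n+1}$ and is independent of all the other entries. Its density is unimodal with maximum $O(d^{-1/2})$. The cost in total variation is therefore
$$O(\sigma^2d^{1/2})=p^{\,r-\beta+\max(\omega,b)/2+o(1)}\to0 .\qquad∎$$

**Proof of Theorem 5** By Lemma 2, $|\widehat\psi-\psi|\le D$ holds w.h.p., so the proof of Theorem 1 gives the level. The proof of Theorem 2 uses only (C2) and Lemmas 3–5, which cover censored responses.

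For the lower bound, we need a function $h$ satisfying (13). Put $A_0(y)=-(1-\tau)I(y\le Q)/[H(y)\{E(\psi^2)\}^{1/2}]$ and
$$h(y)=A_0(y)-\int_{-\infty}^yA_0\,d\Lambda .$$
This function is bounded, is constant on $(Q,\infty)$, and equals $\phi$ when $\delta=1$. By Fubini's theorem, $E\{h(Y)\mid Y>u\}=-\int_{-\infty}^uA_0\,d\Lambda$, which equals $\phi$ when $\delta=0$ and $Y^*=u$. Hence (13) holds, and the proof of Theorem 3 applies unchanged. ∎
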